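\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\def\real{{\mathbb R}}
\def\zed{{\mathbb Z}}
\def\que{{\mathbb Q}}
\def\pee{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\one{{\mathbf 1}}
\def\eps{{\varepsilon}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{Lattice point-sets that require the most parallel hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Any $k \geq n$ points of $\real^n$ lie on $k-n+1$ parallel hyperplanes, and the integer cube $\{-T,\dots,T\}^n$ lies on $2T+1$ of them. Fukshansky and Hsu asked whether a subset of the cube can attain both bounds at once, and found such subsets for $T=1$. We prove that they exist for every $T$ as soon as $n \geq CT$, and that they do not exist when $2 \leq n \leq cT^{2/3}/\log T$. We also show that the largest subset of the cube attaining the first bound has $T^{1/2+o(1)}$ points when $n \to \infty$ and $n = T^{o(1)}$. The existence proof rests on a singularity estimate for random integer matrices that reaches below the probability of two equal rows.
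\end{abstract}

\maketitle

\section{Introduction and main results}
\label{intro}

For a finite set $S \subset \real^n$, let $\cov(S)$ be the least number of parallel hyperplanes whose union contains $S$, so that
$$\cov(S) = \min_{v \neq 0} \left| \{ v \cdot x : x \in S \} \right|.$$
If $|S| \geq n$, then $\cov(S) \leq |S|-n+1$, since one hyperplane can be passed through any $n$ points. We call $S$ {\it extremal} if equality holds. Equivalently, the difference vectors along every forest with $n$ edges and vertices in $S$ are linearly independent. Fukshansky and Hsu~\cite{FH} used extremal subsets of the cube
$$C_n(T) = \{-T,\dots,T\}^n$$
to build integer sensing matrices with small entries. As $\cov(C_n(T)) \leq 2T+1$, such a subset has at most $2T+n$ points. They asked whether this size is attained, and proved that it is for $T=1$. Our main result shows that the answer depends on how $n$ compares with $T$.

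\begin{thm} \label{main} There are absolute constants $C,c>0$ for which the following hold.
\begin{enumerate}
\item If $T \geq 1$ and $n \geq CT$, then $C_n(T)$ contains $2T+n$ points that cannot be covered by $2T$ parallel hyperplanes.
\item If $T \geq 2$ and $2 \leq n \leq cT^{2/3}/\log T$, then any $2T+n$ points of $C_n(T)$ can be covered by $2T$ parallel hyperplanes.
\end{enumerate}
\end{thm}

\noindent
Removing a point lowers $\cov(S)$ by at most one. Hence for $n \geq CT$ and all $n \leq k \leq (2T+1)^n$, the maximum of $\cov(S)$ over $k$-point subsets of $C_n(T)$ is exactly $\min\{k-n+1,2T+1\}$. The sets in part (1) are random, and our constant $C$ is very large. The question remains open for $n$ between $cT^{2/3}/\log T$ and~$CT$.

Write $\ex(n,T)$ for the largest size of an extremal subset of $C_n(T)$. A planar set is extremal precisely when its pairs of points have distinct slopes, so the case $n=2$ is a problem of Erd\H{o}s, Graham, Ruzsa and Taylor~\cite{EGRT}, who proved $\ex(2,T) = O(T^{4/5})$. Lower bounds of the form $T^{2/3-o(1)}$ are due to Zhang~\cite{Zhang} and Clemen~\cite{Clemen}. For $n \geq 3$ we know of no earlier results beyond those of~\cite{FH}. Our second theorem gives estimates in all dimensions up to $T$.

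\begin{thm} \label{size} There are absolute constants $C,c>0$ such that for $2 \leq n \leq T$:
\begin{enumerate}
\item $\ex(n,T) \geq c\, T^{n/(2n-1)} / \log^2 T$;
\item $\ex(n,T) \leq C_m\, n\, T^{m/(2m-2)}$ for each $2 \leq m \leq n$, where $C_m$ depends only on~$m$;
\item $\ex(n,T) \leq C\, T^{1/2} (n \log T)^{3/4}$, provided that $n \geq C \log T$.
\end{enumerate}
In particular, $\ex(n,T) = T^{1/2+o(1)}$ when $n \to \infty$ and $n = T^{o(1)}$.
\end{thm}

\noindent
The upper bounds are proved in Section~\ref{upper}. Part (2) is a pigeonhole argument in the spirit of Konyagin and Sudakov~\cite{KS}. It counts pairs of points on common hyperplanes, and it cannot give Theorem~\ref{main}(2) beyond $n = \sqrt T$, because a single hyperplane may account for $\binom n2$ pairs. For part (3) we choose the normal vector from a distribution under which the coincidences are spread over many hyperplanes.

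For Theorem~\ref{main}(1), put $q=2T+1$. Each partition of $2T+n$ points into $q-1$ blocks gives an $n \times n$ matrix of difference vectors, and all of these matrices must be nonsingular. For independent entries with a {\it fixed} discrete distribution, the singularity probability is known from the work of Tikhomirov~\cite{Tik}, Jain, Sah and Sawhney~\cite{JSS}, and Hu, Song and Wu~\cite{HSW}. Here $q$ may grow linearly with $n$, and the number of partitions exceeds $q^n$ once $q$ is a large multiple of $\sqrt n$. Since two uniformly random rows already coincide with probability $q^{-n}$, an estimate for the singularity probability alone does not suffice.

We therefore exclude nearly sparse relations among the points for all partitions at once. For large $q$, we then show that the other causes of singularity have probability at most $q^{-n}n^{-cn}$. Section~\ref{kernel} treats kernel vectors with arithmetic structure. It follows Tikhomirov's method of threshold scales and inversion of randomness~\cite{Tik}, with a proof that is uniform in $q$. Section~\ref{divisors} treats the unstructured kernel vectors by counting divisors of minors. The point-sets themselves are constructed in Section~\ref{sets}.

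Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $\|\cdot\|$ is the Euclidean or operator norm, and $x_+ = \max\{x,0\}$.
\bigskip

\section{Coverings in low dimensions}
\label{upper}

In this section $2 \leq n \leq T$ and $S = \{x_1,\dots,x_N\} \subseteq C_n(T)$ is extremal, so $N \leq 3T$. For every $v \neq 0$, the sizes $n_1,n_2,\dots$ of the level sets of $x \mapsto v \cdot x$ on $S$ satisfy
\begin{equation} \label{levels}
\sum_i (n_i-1) \leq n-1.
\end{equation}

\proof[Proof of Theorem~\ref{size}(2)]
Let $L = \lceil (10mT)^{1/(m-1)} \rceil$, and let $u,u'$ be independent and uniform in $\{1,\dots,L\}^m \times \{0\}^{n-m}$. For $a \neq b$, the integer $u \cdot (x_a-x_b)$ takes at most $5mLT$ values. Hence $u-u'$ is nonzero and orthogonal to $x_a-x_b$ with probability at least $(5mLT)^{-1} - L^{-m} \geq (10mLT)^{-1}$. By~\eqref{levels}, this happens for at most $\binom n2$ pairs at a time. Thus $\binom N2 \leq 10mLT \binom n2$.
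\endproof

Assume now that $n \geq C\log T$ with $C$ large. Put $B = T\sqrt{2n\log(4N)}$ and $Q = 4B+1$, so that $N \leq Q \leq T^3$, and let $\eta = Q^{-10}$. By Hoeffding's inequality, the set
$$U = \left\{ u \in \{\pm 1\}^n : |u \cdot x_a| \leq B \text{ for all } a \right\}$$
has at least $2^{n-1}$ elements. For $u \in U$, let $\Phi(u)$ be the indicator function of the subset $\{(a, u \cdot x_a) : 1 \leq a \leq N\}$ of $\{1,\dots,N\} \times \zed$. If $\tau_z$ denotes translation by $z$ in the second variable, then
$$N_z(u,u') := \left| \{ a : (u-u') \cdot x_a = z \} \right| = \langle \Phi(u), \tau_z \Phi(u') \rangle.$$
Only the integers $z \in [-2B,2B]$ occur, and there are at most $Q$ of them. Write $\Phi_E$ for the mean of $\Phi$ over a set $E \subseteq U$. The next lemma is an energy increment argument, similar in purpose to correlation rounding~\cite{BRS}.

\begin{lem} \label{regular} There are $E \subseteq U$ with $|E| \geq N$ and $1 \leq K \leq C\log T$ such that $\|\Phi_{E'} - \Phi_E\|^2 \leq K$ whenever $E' \subseteq E$ and $|E'| \geq \eta |E|$.
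\end{lem}

\proof
Let $\ell = \lfloor n/(2\log_2(2/\eta)) \rfloor \geq 1$ and $K_0 = 2n/\ell \leq C\log T$. Starting from $U$, repeatedly pass to a subset of relative size at least $\eta/2$ on which the squared norm of the mean of $\Phi$ is larger by more than $K_0$. A set $A$ reached within $\ell$ steps has $|A| \geq 2^{n/2-1} \geq 2N$. Since $N_0(u,u') \leq n$ for $u \neq u'$, it satisfies $\|\Phi_A\|^2 \leq n + N/|A| \leq 2n$. So the process stops in fewer than $\ell$ steps, at a set $E_0$ with $|E_0| \geq 2N$.

Let $h(u) = \langle \Phi(u) - \Phi_{E_0}, \Phi_{E_0} \rangle$, and write $h_A$ for its mean over $A$. The stopping rule says that
\begin{equation} \label{stop}
\|\Phi_A - \Phi_{E_0}\|^2 + 2h_A \leq K_0 \quad \text{if } A \subseteq E_0,\ |A| \geq \eta|E_0|/2.
\end{equation}
Let $E$ consist of the $\lceil |E_0|/2 \rceil$ elements with the largest values of $h$. Then $h_E \leq K_0/2$ and $h_{E_0}=0$, so $h_{E_0 \setminus E} \geq -K_0$. Hence $h \geq -K_0$ on all of $E$. By~\eqref{stop}, both $\Phi_E$ and $\Phi_{E'}$ are within $\sqrt{3K_0}$ of $\Phi_{E_0}$, and we can take $K = 12K_0$.
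\endproof

\proof[Proof of Theorem~\ref{size}(3)]
Let $u,u'$ be independent and uniform in $E$. Define
$$F_z = \E N_z, \quad G_z = \E(N_z \mid u), \quad G'_z = \E(N_z \mid u'),$$
$$W_z = N_z - G_z - G'_z + F_z = \langle \Phi(u) - \Phi_E, \tau_z(\Phi(u') - \Phi_E) \rangle.$$
Since $\pee(u=u') \leq 1/N$, inequality~\eqref{levels} gives
\begin{equation} \label{excess}
\sum_z \E (N_z-1)_+ \leq n.
\end{equation}
By Jensen's inequality the same holds for $G_z$, $G'_z$ and $F_z$. We will estimate $\sum_z \E N_zW_z$ from both sides.

For the lower bound, let $\varphi_a(\theta) = \E e^{2\pi i \theta u \cdot x_a}$ and $\zeta_a(u) = e^{2\pi i \theta u \cdot x_a} - \varphi_a(\theta)$. Then $\sum_z W_z e^{2\pi i\theta z} = \sum_a \zeta_a(u) \overline{\zeta_a(u')}$. The mean square of this sum is
$$\sum_{a,b} \left| \E \zeta_a \overline{\zeta_b} \right|^2 \geq \sum_a (1-|\varphi_a|^2)^2 \geq N - 2\sum_a |\varphi_a|^2.$$
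We have $\int_0^1 \sum_a |\varphi_a|^2 = F_0 \leq 2n$, and $W_z$ has mean zero given either $u$ or $u'$. Therefore
\begin{equation} \label{lower}
\sum_z \E N_zW_z = \sum_z \E W_z^2 \geq N-4n.
\end{equation}

For the upper bound, call a set $R = E' \times E'' \subseteq E \times E$ a rectangle. If both sides have size at least $\eta|E|$, then the mean of $W_z$ on $R$ is at most $K$ by Lemma~\ref{regular}. Otherwise $\pee(R) \leq \eta$. As $W_z \leq 2N$, in both cases $\E W_z\one_R \leq K\pee(R) + 2N\eta$. Consequently, if each $H_z$ is a sum of at most $Q^4$ indicators of rectangles, then
\begin{equation} \label{rect}
\sum_z \E W_zH_z \leq K \sum_z \E H_z + 1.
\end{equation}
Note that $N_z$ is a sum of at most $Q^2$ such indicators, and $N_z(N_z-1)$ of at most~$Q^4$.

Let $R_z$ be the rectangle $\{G_z \leq 2,\ G'_z \leq 2\}$ if $F_z \leq 2$, and the empty set otherwise. We have $\E N_z\one_{G_z>2} = \E G_z\one_{G_z>2} \leq 2\E(G_z-1)_+$, and likewise for $G'_z$ and $F_z$. The complement $R_z^c$ is a disjoint union of two rectangles. Thus~\eqref{excess} and~\eqref{rect} give
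\begin{equation} \label{outside}
\sum_z \E N_z\one_{R_z^c} \leq 6n, \qquad \sum_z \E N_zW_z\one_{R_z^c} \leq 6nK+1.
\end{equation}
Next let $\Sigma = \sum_z \E N_z(N_z-1)\one_{R_z}$. On $R_z$ we have $N_z \leq W_z+4$. By the Cauchy--Schwarz inequality, \eqref{excess} and~\eqref{rect},
$$\Sigma^2 \leq n \sum_z \E N_z^2(N_z-1)\one_{R_z} \leq n\big( (K+4)\Sigma + 1 \big),$$
so $\Sigma \leq n(K+5)$. Substituting $N_zW_z = N_z + N_z(N_z-1) - N_z(G_z+G'_z-F_z)$ on $R_z$, we deduce from~\eqref{lower} and~\eqref{outside} that
\begin{equation} \label{inside}
\sum_z \E N_z(G_z+G'_z-F_z)\one_{R_z} \leq CnK.
\end{equation}

Put $\bar F_z = \min\{F_z,2\}$ and $\bar G_z = \min\{G_z,2\}$. Then
$$\E N_z\bar G_z = \E G_z \bar G_z \geq (\E \bar G_z)^2 \geq \bar F_z^2 - 4\E(G_z-2)_+.$$
With~\eqref{excess} and~\eqref{outside}, this gives $\sum_z \E N_zG_z\one_{R_z} \geq \sum_z \bar F_z^2 - 16n$, and the same holds for $G'_z$. On the other hand, $\E N_zF_z\one_{R_z} \leq \bar F_z^2$. So~\eqref{inside} implies $\sum_z \bar F_z^2 \leq CnK$. Finally, $\sum_z \bar F_z \geq N-n$, whence
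$$(N-n)^2 \leq CnKQ \leq CT(n\log T)^{3/2},$$
as required.
\endproof

\proof[Proof of Theorem~\ref{main}(2)]
If $c$ is small, the hypothesis forces $T$ to be large. We need $\ex(n,T) < 2T+n$. For $n=2$ this follows from the bound $O(T^{4/5})$ of~\cite{EGRT}. For $3 \leq n \leq C\log T$ it follows from Theorem~\ref{size}(2) with $m=3$, and for larger $n$ from Theorem~\ref{size}(3).
\endproof
\bigskip

\section{Kernel vectors of random matrices}
\label{kernel}

Let $q = 2T+1 \geq 3$. A random integer matrix is {\it admissible} if its entries are independent and at most $q$ in absolute value, each entry is either {\it free} (uniform on $q$ consecutive integers) or {\it fixed} (constant), and every row and column has at most $q$ fixed entries. In this section and the next, $M$ is an admissible $n \times n$ matrix with rows $M_1,\dots,M_n$. Its transpose is then admissible too.

Let $\langle x \rangle$ be the distance from $x$ to $\zed$, and put $\omega(x) = \min\{1, q^2\langle x \rangle^2\}$. The Fourier transform of the uniform distribution on $\{-T,\dots,T\}$ is $D(x) = \sin(\pi qx)/(q\sin \pi x)$. It satisfies
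\begin{equation} \label{dirichlet}
|D(x)| \leq (1+q^2\langle x \rangle^2)^{-1/2} \leq e^{-\omega(x)/4},
\end{equation}
because $0 \leq D(x) \leq 1-q^2\langle x \rangle^2/2$ for $\langle x \rangle \leq 1/q$, and $|D(x)| \leq 1/(2q\langle x \rangle)$ always. We will also use that a Gaussian variable of standard deviation $\sigma$, reduced modulo~1, has density at most $1+1/\sigma$.

Let $g(x) = e^{-\pi x^2}$, and for $u \in \real^n$ define
$$\phi(u) = \max_i \sup_{b \in \real} \E\, g(M_i \cdot u - b).$$
The function $t \mapsto \phi(tu)$ is nonincreasing for $t>0$. Given a parameter $L \geq 40$, call $\lambda>0$ a {\it threshold} of the unit vector $v$ if
$$\phi(\lambda v) \leq \frac{L}{q\lambda} \quad \text{and} \quad \phi(2\lambda v) > \frac{L}{2q\lambda}.$$
Since $\phi \leq 1$, every threshold exceeds $L/(2q)$. For the same reason, if $\phi(\Lambda v) > L/(q\Lambda)$, then one of $\Lambda/2,\Lambda/4,\dots$ is a threshold of $v$.

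Let $\nu_\lambda$ be the centered Gaussian measure on $\real^n$ with covariance $(\lambda^2/n)I$, and let $c_0 = e^{-2\pi}/2$. The following lemma is a continuous substitute for the random rounding arguments of~\cite{Liv} and~\cite{Tik}.

\begin{lem} \label{volume} Let $V$ be a Borel set of unit vectors with threshold $\lambda$. Let $\Omega$ be the set of all $u$ within distance $10/q$ of $\{tv : v \in V,\ \lambda \leq t \leq 2\lambda\}$ for which $\phi(u) \geq c_0L/(q\lambda)$. Then $\lambda/2 \leq \|u\| \leq 3\lambda$ on $\Omega$, and
$$\pee(V \cap \ker M \neq \emptyset) \leq (CL)^n \, \frac{\nu_\lambda(\Omega)}{q\lambda}.$$
\end{lem}

\proof
The first claim holds because $10/q \leq 20\lambda/L$. Put $\psi(u) = \frac1n \sum_i \E\, g(M_i \cdot u)$, and let $\Omega'$ be the part of $\Omega$ where $\psi(u) \leq 300L/(q\lambda)$.

Fix a realization $A$ of $M$ and a vector $v \in V \cap \ker A$. Let $t \in [\lambda,2\lambda]$, so that $L/(2q\lambda) < \phi(tv) \leq L/(q\lambda)$. Consider $u = tv+\eta$, where $\eta$ is a centered Gaussian vector with covariance $I/(q^2n)$. For every possible row $y$, the variance of $y \cdot \eta$ is at most 1, so $\E_\eta\, g(x+y \cdot \eta) \leq g(x/3)$ for all real $x$. The function $g(x/3)/3$ is an average of translates of $g$. Hence $\E_\eta \psi(u) \leq 3\phi(tv)$. By Markov's inequality, each of
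$$\psi(u) \leq 300L/(q\lambda), \qquad \|\eta\| \leq 10/q, \qquad \|Au\|^2 = \|A\eta\|^2 \leq 100n$$
fails with probability at most $1/100$.

Choose $i,b$ with $\E\, g(x) > L/(2q\lambda)$, where $x = y \cdot tv - b$ and $y$ is distributed as $M_i$. Let $\widetilde\E$ denote expectation over $y$ with weights proportional to $g(x)$. By Jensen's inequality,
$$\phi(u) \geq \frac{L}{2q\lambda} \exp\left( -2\pi\, \widetilde\E\, x(y \cdot \eta) - \pi\, \widetilde\E (y \cdot \eta)^2 \right).$$
The first expectation is an odd function of $\eta$. The second is even and has mean at most 1. So with probability at least $1/4$ the first is nonpositive and the second is at most 2, and then $\phi(u) \geq c_0L/(q\lambda)$.

Thus with probability at least $1/5$ we have $u \in \Omega'$ and $\|Au\|^2 \leq 100n$. If $t$ is uniform in $[\lambda,2\lambda]$, the density of $u$ is at most $\lambda^{-1}(q\sqrt n)^{n-1}$. Therefore
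$$\int_{\Omega'} e^{-\pi\|Au\|^2}\, du \geq c^n \lambda (q\sqrt n)^{1-n}$$
whenever $\ker A$ meets $V$. On the other hand, independence of the rows and the AM--GM inequality give
$$\E \int_{\Omega'} e^{-\pi\|Mu\|^2}\, du \leq \int_{\Omega'} \psi(u)^n\, du \leq \left( \frac{300L}{q\lambda} \right)^n \left( \frac{C\lambda}{\sqrt n} \right)^n \nu_\lambda(\Omega).$$
The lemma follows by Markov's inequality.
\endproof

Our first application holds for all $n$ and $q$. For fixed $n$, a sharper result is due to Katznelson~\cite{Kat}.

\begin{prop} \label{crude} If all entries of $M$ are free, then $\pee(\det M = 0) \leq (C\sqrt n\, q^{-1} \log^2 q)^n$.
\end{prop}

\proof
Let $L$ be a large constant multiple of $\log q$. Since $\phi \geq q^{-n}$, we can take $\Lambda = Lq^n$, and every unit vector has a threshold among $Cn\log q$ given numbers. Fix one of them, $\lambda$, and let $V$ consist of all unit vectors with this threshold. By Fourier inversion,
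$$\phi(u) \leq \int_\real g(\theta) \prod_{j=1}^n |D(\theta u_j)|\, d\theta.$$
For $u \in \Omega$ and $|\theta| \leq 1/(6\lambda)$, the product is at most $(1+q^2\theta^2\|u\|^2)^{-1/2}$ by~\eqref{dirichlet}. This range contributes at most $C\log q/(q\lambda) \leq c_0L/(2q\lambda)$. For other $\theta$, the density of $\theta u_j$ modulo 1 under $\nu_\lambda$ is at most $7\sqrt n$. So the rest of the integral has mean at most $(C\sqrt n\, q^{-1}\log q)^n$. Markov's inequality gives
$$\nu_\lambda(\Omega) \leq \frac{2q\lambda}{c_0L} \left( C\sqrt n\, q^{-1}\log q \right)^n.$$
Now apply Lemma~\ref{volume} and sum over $\lambda$.
\endproof

To go below $q^{-n}$ we need a moment estimate. It is based on a robust form of Odlyzko's observation~\cite{Odl} that an $e$-dimensional subspace contains at most $q^e$ points of a cube with $q$ points on a side.

\begin{lem} \label{sampling} Let $\xi$ be uniform in $C_d(T)$, let $u$ be an independent centered Gaussian vector with covariance $s^2I$, and let $h : \real \to [0,\infty)$ be bounded and integrable. For every integer $p \geq 1$,
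$$\E_u \big( \E_\xi\, h(\xi \cdot u) \big)^p \leq \left( p\|h\|_1/s + q^{p-d} \sup h \right)^p.$$
\end{lem}

\proof
Let $F \subseteq \real^d$ be a subspace of dimension $e<p$. Choose the $e$ coordinates that give the largest minor of a basis matrix of $F$, in absolute value. By Cramer's rule, on $F$ every coordinate is a combination of these with coefficients in $[-1,1]$. Suppose two integer points at distance less than $1/(2p)$ from $F$ agree in the chosen coordinates. Then they differ by less than $(e+1)/p \leq 1$ in every coordinate, and so coincide. Hence $\xi$ is that close to $F$ with probability at most $q^{p-d}$.

The left side equals $\E \prod_{j=1}^p h(\xi_j \cdot u)$ for independent copies $\xi_j$ of $\xi$. Condition on $\xi_1,\dots,\xi_{j-1}$ and on the projection of $u$ to their span $F$. If $\xi_j$ is at distance at least $1/(2p)$ from $F$, then $\xi_j \cdot u$ has density at most $p/s$. So the conditional mean of the $j$-th factor is at most $p\|h\|_1/s + q^{p-d}\sup h$.
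\endproof

Let $0 < \gamma \leq 1/100$ be an absolute constant, to be fixed in Lemma~\ref{good}. Until the end of Section~\ref{divisors} we assume that
\begin{equation} \label{range}
q \leq \kappa n,
\end{equation}
where the constant $\kappa>0$ is sufficiently small in terms of $\gamma$. In particular $n \geq 3/\kappa$ is large. Put
$$\eps = n^{-1/400}, \quad L = \eps^{-2}, \quad k = \lfloor n^{0.9} \rfloor, \quad \Lambda = q^{n-q-3k}, \quad \rho = n/\Lambda.$$
A nonzero vector $v \in \real^n$ is {\it spread} if deleting any $\gamma n$ or fewer coordinates leaves a vector of norm at least $\eps\|v\|$. This is incompressibility in the sense of~\cite{RV}. It is {\it flat} for $M$ if
$$\pee\big( |M_i \cdot v - b| \leq \|v\|/\Lambda \big) \leq \rho \quad \text{for all } i \text{ and all } b \in \real.$$
Flatness depends only on $v$ and on the distribution of $M$.

\begin{prop} \label{structured} The probability that $\ker M$ contains a spread vector which is not flat is at most $\rho\, n^{-n/100}$.
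\end{prop}

\proof
A unit vector $v$ that is not flat has $\phi(\Lambda v) > e^{-\pi}\rho > L/(q\Lambda)$. So it has a threshold among at most $n^2$ given numbers $\lambda \in [L/(2q),\Lambda]$. Fix $\lambda$, and let $\Omega$ be as in Lemma~\ref{volume} for the set of spread unit vectors with this threshold. Since $L = n^{1/200}$ and $q^{q-n} \leq \rho$, it is enough to prove
\begin{equation} \label{goal}
\nu_\lambda(\Omega) \leq 3n \cdot q\lambda \cdot q^{q-n} n^{-n/50}.
\end{equation}
Note that deleting at most $\gamma n$ coordinates of $u \in \Omega$ leaves norm at least $\eps\lambda - 10/q \geq \eps\lambda/2$.

Fix a row $i$. Among its free positions choose disjoint sets $J_0$ and $J$ of sizes $k$ and $n-q-k$. Split $J$ into sets $J_1,\dots,J_r$ of size at most $k$, with $r \leq 2n^{0.1}$. For $I \subseteq J \cup J_0$ put
$$f_I(b) = \E\, g\Big( b - \sum_{j \in I} \xi_ju_j \Big), \quad \text{so that} \quad \widehat{f_I}(\theta) = g(\theta)\prod_{j \in I} D(\theta u_j),$$
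where the $\xi_j$ are independent and uniform in $\{-T,\dots,T\}$. Each $f_I$ has integral 1. Its supremum does not increase with $I$, and is at least $\sup_b \E\, g(M_i \cdot u - b)$. For $u \in \Omega$, the function $f_I$ is 2-Lipschitz and attains its maximum in $|b| \leq 3q\lambda\sqrt n$. Hence there is a fixed set $\mathcal B$ of at most $n^{3n}$ numbers with $\|f_I\|_\infty \leq \max_{\mathcal B} f_I + 1/(q\lambda)$. We now remove three small sets from $\Omega$.

First apply Lemma~\ref{sampling} to the coordinates in $J \setminus J_l$, with $h = g(b-\cdot)$, $s = \lambda/\sqrt n$ and $p=k$. Here $q^{p-d} \leq 1/\Lambda \leq 1/\lambda$, so the $k$-th moment of $f_{J \setminus J_l}(b)$ is at most $(n^2/\lambda)^k$. Let $K = \exp(n^{0.2})$. By Markov's inequality and a union bound over $l$ and $\mathcal B$, outside a subset of $\Omega$ of measure at most $\exp(-n^{1.05})$ we have
\begin{equation} \label{sup}
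\|f_{J \setminus J_l}\|_\infty \leq K/\lambda \quad \text{for } 1 \leq l \leq r.
\end{equation}

Second, let $Z(\theta) = \sum_{j \in J} \omega(\theta u_j)$ and $\theta_1 = n^{-1/40}/s$. For $|\theta| \geq \theta_1$, the density of $\theta u_j$ modulo 1 is at most $2n^{1/40}$. Hence
$$\E \exp\big( -n^{0.1}\omega(\theta u_j) \big) \leq \exp(-n^{0.1}) + \frac{Cn^{1/40}}{q\, n^{1/20}} \leq \frac{C}{q\, n^{1/40}},$$
and $\pee(Z(\theta) \leq 2k) \leq e^{2n} (Cq^{-1}n^{-1/40})^{|J|}$. For $u \in \Omega$, the function $\sqrt Z$ is $3q\lambda$-Lipschitz. Take a union bound over a grid of mesh $1/(q\lambda)$, using $|J| \geq 0.9n$ and $q^k \leq e^n$. It shows that, outside a subset of $\Omega$ of measure at most $q\lambda \cdot q^{q-n}n^{-n/50}$, we have $Z(\theta) \geq k$ for all $\theta_1 \leq |\theta| \leq n$.

Suppose that $|\theta| < \theta_1$ and $Z(\theta) < k$. At most $36n^{0.95}$ indices have $|\theta u_j| > 1/2$, fewer than $k$ indices in $J$ have $\omega(\theta u_j) = 1$, and $q+k$ indices lie outside $J$. These are at most $\gamma n$ indices in all. The others have $\omega(\theta u_j) = (q\theta u_j)^2$, so $Z(\theta) \geq (q\theta\eps\lambda/2)^2$. With $\theta_0 = 2\sqrt k/(q\eps\lambda) < n$, we conclude that
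\begin{equation} \label{decay}
Z(\theta) \geq k \min\{1, \theta^2/\theta_0^2\} \quad \text{for all } |\theta| \leq n.
\end{equation}

Write $f_J = f_{\rm lo} + f_{\rm hi}$, where $f_{\rm lo}$ is the part with frequencies $|\theta| \leq \theta_0$. If $\theta_0 \leq |\theta| \leq n$, then some $J_l$ contributes at least $k/r$ to $Z(\theta)$. By~\eqref{dirichlet},
$$|\widehat{f_J}(\theta)|^2 \leq e^{-k/(2r)} \sum_l |\widehat{f_{J \setminus J_l}}(\theta)|^2.$$
Also $\|f_{J \setminus J_l}\|_2^2 \leq K/\lambda$ by~\eqref{sup}, and $\int_{|\theta|>n} g^2 \leq e^{-n^2}$. Together with~\eqref{decay} and Plancherel's theorem, this yields
\begin{equation} \label{three}
\|f_{\rm lo}\|_\infty \leq \frac{C}{q\eps\lambda}, \qquad \|f_{\rm hi}\|_\infty \leq \frac{2K}{\lambda}, \qquad \|f_{\rm hi}\|_2^2 \leq \frac{\exp(-n^{0.7})}{\lambda}.
\end{equation}

Third, the inequalities~\eqref{three} involve only the coordinates of $u$ in $J$. Condition on any values of these for which they hold. Apply Lemma~\ref{sampling} to the coordinates in $J_0$, with $h = f_{\rm hi}(b-\cdot)^2$ and $p = \lfloor k/2 \rfloor$. The $p$-th moment of $\E_\xi h$ is at most $(\exp(-n^{0.6})/\lambda^2)^p$. So, outside a set of measure at most $\exp(-n^{1.05})$, we have $\E_\xi h \leq (q\lambda)^{-2}$ for every $b \in \mathcal B$. For the remaining $u \in \Omega$, the Cauchy--Schwarz inequality gives
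$$\sup_b \E\, g(M_i \cdot u - b) \leq \|f_{J \cup J_0}\|_\infty \leq \frac{C}{q\eps\lambda} + \frac{2}{q\lambda} < \frac{c_0L}{q\lambda}.$$
By the definition of $\Omega$, this cannot hold for all $i$. Hence $\Omega$ is covered by $3n$ removed sets. Since $q\lambda \geq 1$ and $q \leq n$, each has measure at most $q\lambda \cdot q^{q-n}n^{-n/50}$, which proves~\eqref{goal}.
\endproof
\bigskip

\section{Divisors of minors}
\label{divisors}

We turn to flat kernel vectors. Let $\F$ be the event that every nonzero vector of $\ker M^\top$ is flat for $M^\top$, and let $\F'$ be the event that every nonzero vector of $\ker M$ is flat for $M$.

\begin{lem} \label{expose} Let $\mathcal E$ be an event determined by the columns of $M$ other than the $j$-th. The probability that $\mathcal E$ and $\F$ occur and that column $j$ lies in the span of the others is at most $\rho\,\pee(\mathcal E)$.
\end{lem}

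\proof
Condition on the other columns and choose $w \neq 0$ orthogonal to them. If column $j$ lies in their span, then it is orthogonal to $w$, so $w \in \ker M^\top$. On $\F$ the vector $w$ is then flat. For a flat $w$, this orthogonality has probability at most $\rho$.
\endproof

Thus $\pee(\F,\ \det M = 0) \leq n\rho$, which will be enough for small $q$. For the rest of this section assume that $q \geq n^{1/20}$, and put $\delta = 10^{-4}$. By~\eqref{range} we have $q \leq \delta n/10$ and $\rho \leq q^{-0.9n}$. Every minor of $M$ is at most $n^{2n}$ in absolute value. In the next lemma, large primes are handled by restricting to divisors of a minor, as in the work of Nguyen and Wood~\cite{NW}.

\begin{lem} \label{modular} Let $M'$ consist of $d = n - \lceil \delta n \rceil$ given columns of $M$. With probability at least $1-q^{-\delta n/5}$, there is no prime power $P \geq \sqrt q$ for which $M'y \equiv 0 \pmod P$ has a solution with a coordinate coprime to $P$.
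\end{lem}

\proof
Passing to a divisor, we may assume that either $\sqrt q \leq P \leq q$, or $P$ is a prime greater than $q$. In the first case some column of $M'$ lies, modulo $P$, in the group generated by the others. This group has at most $P^d$ elements. For each $P$, the probability is at most $nP^d(2/P)^{n-q} \leq n2^nq^{-0.45\delta n}$.

Over $\que$, or modulo a prime $P>q$, a subspace of dimension at most $d$ contains at most $q^d$ possible values of a column. So the first $t$ rows of $M'$ have rank less than $d$ with probability at most $nq^{d+q-t}$. Taking $t=n$, we see that the primes $q < P \leq n^{16/\delta}$ contribute at most $n^{1+16/\delta}q^{-0.9\delta n}$.

For larger primes, condition on the first $t = n - \lfloor \delta n/2 \rfloor$ rows. Except with probability $nq^{-0.4\delta n}$, they have a nonzero $d \times d$ minor. If their kernel modulo $P$ has dimension $e \geq 1$, then $P^e$ divides this minor. Hence at most $n$ primes $P > n^{16/\delta}$ need to be considered, and each has $e \leq \delta n/8$. For such a prime, the row space of $M'$ modulo $P$ is spanned by the first $t$ rows and at most $e$ others. Choose these others, in at most $2^n$ ways, and condition on them. If the row space is proper, fix $y \not\equiv 0$ orthogonal to all the rows exposed so far. All remaining rows must be orthogonal to $y$. At least $\lfloor \delta n/2 \rfloor - e - q \geq \delta n/4$ of them are free at a given position where $y \not\equiv 0$, and each of these is orthogonal to $y$ with probability at most $1/q$. This case contributes at most $n2^nq^{-\delta n/4}$, and the lemma follows.
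\endproof

\begin{prop} \label{unstructured} If $q \geq n^{1/20}$, then $\pee(\F,\ \F',\ \det M = 0) \leq \rho\, q^{-\delta n/6}$.
\end{prop}

\proof
If $M$ has rank at most $n-2$, then two columns lie in the span of the other $n-2$. The argument of Lemma~\ref{expose} bounds the probability of this case by $n^2\rho^2$.

Suppose that $M$ has rank $n-1$. Let $v$ and $w$ be primitive integer vectors spanning $\ker M$ and $\ker M^\top$. The adjugate of $M$ equals $a_0vw^\top$ for some integer $a_0 \neq 0$.

Assume first that a prime power $P \geq \sqrt q$ divides $\lceil \delta n \rceil$ nonzero coordinates of $v$. Delete the corresponding columns. As $v$ is primitive, the remaining matrix satisfies the exceptional event of Lemma~\ref{modular}. Each deleted column lies in the span of the other $n-1$ columns. By Lemma~\ref{expose}, this case has probability at most $2^n\rho\, q^{-\delta n/5}$. From now on assume that there is no such $P$.

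Call $j$ {\it large} if $|v_j| \geq q^{-n/4}\|v\|$. We claim that at least $n/8$ indices are large. Otherwise, take an independent copy $\widetilde M_1$ of the first row and prescribe its entries at the large indices. This shows that $\widetilde M_1 \cdot v$ lies in some interval of radius $nq^{1-n/4}\|v\|$ with probability at least $q^{-n/8}$. But flatness of $v$ bounds this probability by $(nq^{1-n/4}\Lambda+1)\rho < q^{-n/8}$.

Choose $i$ with $w_i \neq 0$, and put $a = |a_0w_i| \leq n^{2n}$. Write $\log\gcd(v_j,a)$ as the sum of $\log p$ over the prime powers $p^e$ dividing both numbers. Treating $p^e < \sqrt q$ and $p^e \geq \sqrt q$ separately, we find that its mean over the large $j$ is at most
$$\sqrt q \log q + 8\delta \log a \leq \frac{n}{16} \log q.$$
Fix a large $j$ with $h := \gcd(v_j,a) \leq q^{n/16}$.

Let $A$ be $M$ without row $i$ and column $j$, so that $|\det A| = a|v_j|$. Let $x$ and $v'$ be $M_i$ and $v$ without coordinate $j$. Let $\Gamma$ be the lattice generated by the rows of $A$, and put
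$$\Gamma_a = \{ y \in \zed^{n-1} : ay \in \Gamma \}.$$
The lattice $\{ y \in \zed^{n-1} : y \cdot v' \equiv 0 \pmod{v_j} \}$ has index $|v_j|$ in $\zed^{n-1}$ and contains both $\Gamma$ and $x$. So $\Gamma$ has index $a$ in it, and $x \in \Gamma_a$. Moreover, every $y \in \Gamma_a$ satisfies $ay \cdot v' \equiv 0 \pmod{v_j}$, so $y \cdot v'$ is a multiple of $v_j/h$.

Let $\widetilde M_i$ be an independent copy of row $i$, and $\widetilde x$ the corresponding copy of $x$. If $\widetilde x \in \Gamma_a$, then $\widetilde M_i \cdot v$ is a multiple of $v_j/h$ of absolute value at most $q\sqrt n\|v\|$. There are at most $2q\sqrt n\, q^{n/4+n/16}+1 \leq q^{n/3}$ such multiples. Since $v$ is flat,
\begin{equation} \label{thin}
\pee(\widetilde x \in \Gamma_a) \leq q^{n/3}\rho.
\end{equation}

We have shown that the following event $\mathcal E_{ij}$ occurs: $A$ is nonsingular, and $x \in \Gamma_a$ for some positive divisor $a$ of $\det A$ satisfying~\eqref{thin}. The lattice $\Gamma_a$ depends only on $A$ and $a$, so this event does not involve column $j$. By the divisor bound, $\det A$ has at most $(n^{2n})^{1/1000} \leq q^{n/25}$ positive divisors. As $x$ is independent of $A$,
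$$\pee(\mathcal E_{ij}) \leq q^{n/25+n/3}\rho \leq q^{-n/2}.$$
Since $v_j \neq 0$, Lemma~\ref{expose} bounds the probability of this last case by $n^2\rho\, q^{-n/2}$. Adding the three cases completes the proof.
\endproof
\bigskip

\section{Extremal point-sets}
\label{sets}

Let $X$ be an $N \times n$ matrix with rows $x_1,\dots,x_N$, where $N>n$. Let $\Pi$ be a partition of $\{1,\dots,N\}$ into $N-n$ nonempty blocks. Call the least element of each block its root, and write $r(a)$ for the root of the block containing $a$. Let $M_\Pi$ be the $n \times n$ matrix with rows $x_a - x_{r(a)}$, where $a$ runs over the non-roots. Then $M_\Pi v = 0$ exactly when $Xv$ is constant on every block. Hence, if all the matrices $M_\Pi$ are nonsingular, the rows of $X$ are distinct and form an extremal set.

\proof[Proof of Theorem~\ref{size}(1)]
Let $N = \lfloor c\,q^{n/(2n-1)}/\log^2 q \rfloor$ with $c$ small. We may assume that $N>2n$, since $\ex(n,T) \geq n$. Choose the $x_a$ independently and uniformly from $C_n(T)$. A partition $\Pi$ is determined by its $n$ pairs $\{a,r(a)\}$, so there are at most $(2N^2/n)^n$ partitions. Condition on the root rows and apply Proposition~\ref{crude}. The expected number of singular $M_\Pi$ is at most $(CN^2q^{-1}\log^2 q)^n \leq N/2$.

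Fix an outcome with at most $N/2$ singular matrices, and delete one non-root row for each of them. A singular partition of the surviving rows would extend by singletons to a singular partition of all rows with no deleted non-root. So the surviving rows form an extremal set.
\endproof

Now assume~\eqref{range}, and let $N = 2T+n = n+q-1$. Every coordinate must take all $q$ values on our set, and we arrange this by fixing a band of entries of $X$. In column $j$, put $\sigma_{j,|t|}\, t$ in row $j+T+t$ for each $|t| \leq T$, where $\sigma_{j,|t|} = \pm 1$. Let all other entries be independent and uniform in $\{-T,\dots,T\}$. Then $X$ is admissible.

An $N \times n$ matrix with independent centered entries bounded by $q$ has norm at most $Cq\sqrt N$ with probability at least $0.99$; see~\cite[Theorem~4.4.5]{Ver}. If the signs $\sigma$ are random, the fixed part of $X$ is a sum of two such matrices, one for $t>0$ and one for $t<0$. We fix signs for which it has norm at most $Cq\sqrt n$.

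\begin{lem} \label{good} For suitable absolute constants $C_1,c_1,\gamma>0$, the event $\G$ that all of the following hold has probability at least $1/2$:
\begin{enumerate}
\item[(a)] $\|X\| \leq C_1q\sqrt n$;
\item[(b)] $\|X^\top y\| \geq c_1q\sqrt n\,\|y\|$ for every $y \in \real^N$ with at most $2\gamma n$ nonzero coordinates;
\item[(c)] $Xv$ has at least $q$ distinct coordinates for every $v \neq 0$ with at most $\gamma n$ nonzero coordinates.
\end{enumerate}
\end{lem}

\proof
By the norm estimate above, (a) holds with probability at least $0.99$.

For (b), fix a unit vector $y$. In all but $2q$ columns, the free positions carry at least half of $\|y\|^2$. The inner product $Y$ of such a column with $y$ satisfies $\E Y^2 \geq cq^2$ and $\E Y^4 \leq C(\E Y^2)^2$. By the Paley--Zygmund inequality, $|Y| \geq cq$ with probability at least $c$. The columns are independent, so $\|X^\top y\| \geq 2c_1q\sqrt n$ except with probability $e^{-cn}$. If $\gamma \leq 1/100$ is small enough, the unit vectors in (b) have a $(c_1/C_1)$-net of size at most $\binom{N}{\lfloor 2\gamma n \rfloor}C^{2\gamma n} \leq e^{cn/2}$. A union bound and (a) now give (b).

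Suppose that (c) fails. Take a counterexample $v$ with minimal support $J$, and put $s = |J|$. The fixed entries ensure that $s \geq 2$. By minimality, the multiples of $v$ are the only vectors supported on $J$ that are orthogonal to all differences $x_a-x_b$ with $x_a \cdot v = x_b \cdot v$. So $s-1$ of these differences determine $v$ up to scale, and we may take $v \in \zed^n$. Choose $J$, these $s-1$ pairs, and $q-1$ rows on which $Xv$ takes all of its values. There are at most $N^{3s}\binom{N}{q-1} \leq N^{3s}\,1.01^n$ choices. Conditioning on the chosen rows determines $v$ and a set of fewer than $q$ permitted values.

All but $3q$ rows have at least $s' = \max\{2,\lceil s/2 \rceil\}$ free positions in $J$, and at least $n/2$ such rows are still unexposed. By the Cauchy--Schwarz inequality, Parseval's identity and H\"older's inequality, each of them gives a permitted value with probability at most
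$$\left( q\int_0^1 |D(\theta)|^{2s'}\, d\theta \right)^{1/2} \leq \min\{0.84,\ Cs^{-1/4}\}.$$
Here we used~\eqref{dirichlet} and $q\int_0^1 D^4 = \frac23 + \frac{1}{3q^2} \leq \frac{19}{27}$. So (c) fails with probability at most
$$\sum_{2 \leq s \leq \gamma n} N^{3s}\, 1.01^n \min\{0.84,\ Cs^{-1/4}\}^{n/2}.$$
This is exponentially small in $n$: use the first term of the minimum for $s \leq \sqrt n$ and the second for $s > \sqrt n$.
\endproof

\proof[Proof of Theorem~\ref{main}(1)]
The hypothesis with $C = 3/\kappa$ gives~\eqref{range}. The number of partitions $\Pi$ into $q-1$ blocks is at most
$$(q-1)^N/(q-1)! \leq e^q(q-1)^n.$$
By Lemma~\ref{good}, it suffices to show for each $M = M_\Pi$ that
\begin{equation} \label{final}
e^q(q-1)^n\, \pee(\G,\ \det M = 0) < 1/2.
\end{equation}
Given the root rows of $X$, the matrix $M$ is admissible. We apply the results of Sections~\ref{kernel} and~\ref{divisors} under this conditioning, and then average.

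On $\G$, every nonzero $w \in \ker M^\top$ is spread. Indeed, extend $w$ to $\widetilde w \in \real^N$ by choosing the root coordinates so that each block sums to zero. Then $X^\top\widetilde w = 0$. If $w$ were not spread, $\widetilde w$ would be within $\eps\|\widetilde w\|$ of a vector with at most $\gamma n + q \leq 2\gamma n$ nonzero coordinates, contrary to (a) and (b). So Proposition~\ref{structured}, applied to $M^\top$, gives
\begin{equation} \label{left}
\pee(\G \setminus \F) \leq \rho\, n^{-n/100}.
\end{equation}

First suppose that $q < n^{1/20}$. By~\eqref{left} and Lemma~\ref{expose}, $\pee(\G,\ \det M = 0) \leq 2n\rho$. The left side of~\eqref{final} is therefore at most $2n^2e^qq^{q+3k}e^{-n/q}$. This is less than $1/2$, because $n/q > n^{0.95}$ and $k \leq n^{0.9}$.

Now suppose that $q \geq n^{1/20}$. Propositions~\ref{structured} and~\ref{unstructured}, together with~\eqref{left}, leave one case: $\G$ and $\F$ occur, and $\ker M$ contains a unit vector $v$ that is not spread. Choose a set $J$ of $\lfloor \gamma n \rfloor$ indices outside of which $v$ has norm less than $\eps$. By (c), $v_j \neq 0$ for some $j \notin J$. Let $H \subset \real^N$ be the $(q-1)$-dimensional space of vectors constant on the blocks of $\Pi$, and let $X_J$ consist of the columns of $X$ in $J$. Since $Xv \in H$, property (a) implies the event
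$$\mathcal E_J: \quad \|X_J\| \leq C_1q\sqrt n, \quad \operatorname{dist}(X_Jy,H) \leq 2\eps C_1q\sqrt n \ \text{ for some unit } y \in \real^J.$$

Take an $\eps$-net of the unit sphere of $\real^J$, and an $(\eps C_1q\sqrt n)$-net of the ball of radius $C_1q\sqrt n$ in $H$. They give at most $(3/\eps)^{2\gamma n}$ pairs $(y,z)$, and on $\mathcal E_J$ some pair has $\|X_Jy - z\| \leq 4\eps C_1q\sqrt n$. All but $n/4$ coordinates of $X_Jy-z$ are then at most $8C_1\eps q$ in absolute value.

Fix $(y,z)$. In all but $2q$ rows, the free positions carry at least half of $\|y\|^2$. For such a row, add independent uniform variables in $[-\frac12,\frac12]$ to the free entries. With probability at least $1/2$ this changes the inner product with $y$ by at most $1 \leq \eps q$. The new inner product has density at most $2/q$, by Ball's theorem~\cite{Ball} that hyperplane sections of the unit cube have volume at most $\sqrt 2$. So the corresponding coordinate of $X_Jy-z$ is at most $8C_1\eps q$ in absolute value with probability at most $C\eps$. This must happen in at least $n/2$ such rows, whence
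$$\pee(\mathcal E_J) \leq (3/\eps)^{2\gamma n}\, 2^N (C\eps)^{n/2} \leq \eps^{n/3}.$$
Given the root rows, $\mathcal E_J$ does not involve column $j$ of $M$. By Lemma~\ref{expose}, the remaining case has probability at most $n2^n\rho\,\eps^{n/3}$.

Altogether,
$$\pee(\G,\ \det M = 0) \leq \rho \left( 2n^{-n/100} + q^{-\delta n/6} + n2^n\eps^{n/3} \right) \leq \rho\, n^{-\delta n/200}.$$
The left side of~\eqref{final} is thus at most $ne^qq^{q+3k}n^{-\delta n/200}$. Since $q \leq \kappa n$, this is less than $1/2$ when $\kappa$ is small enough.
\endproof
\bigskip

\begin{thebibliography}{99}

\bibitem{Ball} K. Ball. Cube slicing in $\real^n$. {\em Proc. Amer. Math. Soc.}, 97:465--473, 1986.

\bibitem{BRS} B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In {\em Proc. 52nd IEEE FOCS}, 2011.

\bibitem{Clemen} F. C. Clemen. Applications of sparse hypergraph colorings. arXiv:2406.01499, 2024.

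\bibitem{EGRT} P. Erd\H{o}s, R. Graham, I. Z. Ruzsa, and H. Taylor. Bounds for arrays of dots with distinct slopes or lengths. {\em Combinatorica}, 12:39--44, 1992.

\bibitem{FH} L. Fukshansky and A. Hsu. Covering point-sets with parallel hyperplanes and sparse signal recovery. arXiv:1912.10138, 2019.

\bibitem{HSW} X. Hu, Z. Song, and X. Wu. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463, 2026.

\bibitem{JSS} V. Jain, A. Sah, and M. Sawhney. Singularity of discrete random matrices. {\em Geom. Funct. Anal.}, 31:1160--1218, 2021.

\bibitem{Kat} Y. R. Katznelson. Singular matrices and a uniform bound for congruence groups of $SL_n(\zed)$. {\em Duke Math. J.}, 69:121--136, 1993.

\bibitem{KS} S. Konyagin and B. Sudakov. An extremal problem for integer sparse recovery. arXiv:1904.08661, 2019.

\bibitem{Liv} G. V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. {\em J. Anal. Math.}, 145:257--306, 2021.

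\bibitem{NW} H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. {\em Invent. Math.}, 228:1--76, 2022.

\bibitem{Odl} A. M. Odlyzko. On subspaces spanned by random selections of $\pm 1$ vectors. {\em J. Combin. Theory Ser. A}, 47:124--133, 1988.

\bibitem{RV} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. {\em Adv. Math.}, 218:600--633, 2008.

\bibitem{Tik} K. Tikhomirov. Singularity of random Bernoulli matrices. {\em Ann. of Math. (2)}, 191:593--634, 2020.

\bibitem{Ver} R. Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Zhang} Z. Zhang. A note on arrays of dots with distinct slopes. {\em Combinatorica}, 13:127--128, 1993.

\end{thebibliography}

\end{document}
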